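# Optimal Investment and Hedging when the Credit Line may be Renegotiated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schachermayer [S01] solved the utility maximization problem on the whole real line for locally bounded prices, by approximation with strategies that have a finite credit line. This approximation fails for general semimartingales, and its successors define admissibility through the utility function or through pricing measures.

We show that credit lines suffice if they may be renegotiated, with each renegotiation lowering a counter whose values are countable ordinals. The resulting class of strategies depends only on the prices, the filtration and the null sets. For every finite-dimensional semimartingale with an equivalent σ-martingale measure, this one class gives two exact dualities with countably additive σ-martingale measures. The first is the super-replication formula for claims that are bounded on one side and whose negative part is integrable under some such measure. The second is the duality for state-dependent utility functions that are integrable at zero and satisfy an elasticity condition at −∞, provided that some equivalent σ-martingale measure has finite generalized entropy at every scale. In the interior of the domain of the value function an optimal strategy then exists, and its terminal utility is an L¹-limit of terminal utilities from the class.

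The ordinals are necessary. In one fixed market, neither a countable bound on the counter nor any analytic notion of admissibility gives these dualities.

**Key words:** utility maximization, super-replication, admissible strategies, σ-martingale measures, duality.

## 1 Introduction

Our starting point is Schachermayer's paper [S01]. Its guiding principle is that an investment should be accepted only if agents with a finite credit line can approximate it. For locally bounded prices this principle leads to a full duality theory. Remark 2.6 of [S01] shows that it breaks down already for a single Gaussian return, and asks for another method. We show that the principle survives for all semimartingales once the credit line may be renegotiated.

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Stopping times take values in $[0,T]$. The discounted price process $S$ is an $\mathbb R^d$-valued semimartingale, with no boundedness or integrability assumption.

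**Definition 1.1** We write $\mathcal M^e$ (resp. $\mathcal M^a$) for the set of probabilities $Q\sim P$ (resp. $Q\ll P$) under which $S$ is a σ-martingale.

We always assume that $\mathcal M^e\neq\emptyset$. By [DS98], this is the condition of no free lunch with vanishing risk.

It would be useless to ask only that the credit line be raised finitely often on each path, since every strategy, doubling included, meets this requirement. The finiteness has to be part of the agreement.

**Definition 1.2** Let $\gamma$ be a countable ordinal. A *renegotiable credit line of rank at most $\gamma$* is a pair $(c,\alpha)$ of adapted processes with right-continuous, piecewise constant paths such that

- $c$ takes values in $\{0,1,2,\dots\}$;
- the counter $\alpha$ takes values in the ordinals $\le\gamma$ and is non-increasing;
- $c$ changes only at times when $\alpha$ strictly decreases.

A predictable $S$-integrable process $H$ is *well-founded* if $H\cdot S\ge -c$ for such a pair and some countable $\gamma$. We denote by $\mathcal G$ the set of terminal gains $(H\cdot S)_T$ of well-founded strategies.

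Rank 0 is the classical notion of admissibility. Rank $n$ allows $n$ renegotiations, so it covers every strategy in an $n$-period model, including those of the Gaussian example. Under rank $\omega$ the agent must declare, at the first renegotiation, how many more she may need. Neither preferences nor pricing measures enter the definition.

Our first result concerns hedging. With classical admissibility, the super-replication price of a claim $f$ that is unbounded from below may exceed $\sup_{Q\in\mathcal M^e}E_Q[f]$; see [BF04, Example 8]. In [BF04] and [OO06] a duality is obtained by passing to a weak closure defined through pricing measures. Theorem 2.4 closes the gap with well-founded strategies, for claims that are bounded from above and integrable under some $Q\in\mathcal M^e$.

Our second result concerns optimal investment. We allow the utility to depend on the state, in order to cover random endowments.

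**Definition 1.3** A *random utility function* is a map $U:\Omega\times\mathbb R\to[-\infty,\infty[$ that is measurable in $\omega$ and concave, non-decreasing and upper semicontinuous in $x$. We suppress $\omega$ and put $V(y)=\sup_x\,(U(x)-xy)$ for $y\ge 0$.

We use three conditions.

**(U1)** $U(0)\in L^1(P)$.

**(U2)** There are a constant $K>1$ and $h\in L^1_+(P)$ such that $U(x/K)\ge U(x)/(2K)-h$ for all $x\le 0$.

**(U3)** There is $Q^0\in\mathcal M^e$ such that $V(y\,dQ^0/dP)\in L^1(P)$ for all $y>0$.

Condition (U2) is a state-dependent form of the condition $AE_{-\infty}(U)>1$ of [S01]. For the utility functions of [S01] with reasonable asymptotic elasticity, (U1) and (U2) hold automatically, and (U3) says that one equivalent σ-martingale measure has finite generalized entropy. The value functions are

$$u(x)=\sup_{G\in\mathcal G}E[U(x+G)],\qquad v(y)=\inf_{Q\in\mathcal M^e}E\Big[V\Big(y\frac{dQ}{dP}\Big)\Big].\tag{1}$$

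An expectation is taken to be $-\infty$ when the negative part is not integrable. Theorem 2.5 shows that, under (U1)–(U3), the functions $u$ and $v$ are conjugate and an optimal strategy exists in the interior of the domain of $u$.

The closest earlier results are the following. Biagini and Frittelli [BF05, BF08] control losses by a random variable in the Orlicz space of $U$. This requires corresponding integrability of $S$, and in [BF08] the dual problem involves singular functionals. Biagini and Černý [BC11, BC20] use limits of strategies whose maximal loss lies in that Orlicz space. They assume either that $S$ is σ-locally in this space or that σ-martingale measures are dense among separating measures [BC20, Assumption 1.5]. Another line of work defines admissibility through pricing measures [S03, OZ09, BS12]. Within it, Rásonyi [R18] obtains optimizers without local boundedness, but does not treat the dual problem. The dualities for unbounded endowments in [HK04, OZ09] require the endowment to be super-replicable.

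Section 2 proves the two duality theorems. Section 3 shows that they fail in general for strategies of bounded rank, and for every analytic class of strategies. It also shows that the existence of an equivalent *true* martingale measure is not a Borel property of a continuous price process. Section 4 collects what we need about (U2).

## 2 The Main Results

We begin with three lemmas. For a stopping time $\sigma$, let $\mathcal A_\sigma$ be the set of well-founded strategies vanishing on $[0,\sigma]$, and let $\mathcal G_\sigma$ be the set of their terminal gains. We use the theorem of Ansel and Stricker [AS94] in this form: a σ-martingale that starts at zero and is bounded from below by a martingale, or by an integrable random variable, is a supermartingale.

**Lemma 2.1**

(i) *$\mathcal A_\sigma$ is a convex cone, stable under multiplication by bounded non-negative $\mathcal F_\sigma$-measurable variables. If $H^i\in\mathcal A_\sigma$ and $(B_i)$ is a countable partition in $\mathcal F_\sigma$, then $\sum_i1_{B_i}H^i\in\mathcal A_\sigma$.*

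(ii) *If $H$ is supported by $]\sigma,\tau]$ and $H\cdot S\ge-\xi$ on $[\sigma,\tau[$, with $\xi\ge0$ finite and $\mathcal F_\sigma$-measurable, then $H\in\mathcal A_\sigma$.*

(iii) *Let $H\in\mathcal A_\sigma$, and let $S-S^\sigma$ be a σ-martingale under $Q\ll P$. If $(H\cdot S)_T^-\in L^1(Q)$, then $H\cdot S$ is a $Q$-supermartingale.*

Part (iii) extends a familiar fact from finite discrete time [JS98].

**Proof** (i) For a sum, add the credit lines and order the pairs of counters lexicographically. For a multiplier bounded by $n$, replace $c$ by $nc$. For a partition, start with credit line 0 and a countable ordinal above all the ranks, and switch at $\sigma$ to the agreement of $H^i$ on $B_i$.

(ii) On $[0,\sigma[$, $[\sigma,\tau[$ and $[\tau,T]$, use the counters $2,1,0$ and the credit lines $0,\lceil\xi\rceil,\lceil|(H\cdot S)_\tau|\rceil$.

(iii) Put $X=H\cdot S$ and $m_t=E_Q[X_T^-|\mathcal F_t]$. We prove by induction on $\beta$ that, for every stopping time $\theta$, we have $X_\theta\ge-m_\theta$ $Q$-a.s. on $\{\alpha_\theta=\beta\}$.

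Let $\zeta$ be the first time after $\theta$ at which $\alpha$ decreases, or $T$ if there is none. On $B=\{\alpha_\theta=\beta,\ c_\theta\le n,\ X_\theta\le n\}$ we have $X_\zeta\ge-m_\zeta$, either by the induction hypothesis or because $\zeta=T$. The σ-martingale $1_B(X^\zeta-X^\theta)$ is therefore bounded from below by $-2n-m_\zeta$, so it is a supermartingale. Hence $X_\theta\ge-m_\theta$ on $B$. Letting $n\to\infty$ completes the induction.

Thus $X\ge-m$, and $X$ is a supermartingale. ∎

The class $\mathcal G$ is invariant under equivalent changes of measure, and both main proofs will reduce to the case $P\in\mathcal M^e$. In that case we replace $S$ by $\varphi\cdot S$, for a suitable predictable $0<\varphi\le1$, so that

$$S\text{ is a }P\text{-martingale in }\mathcal H^1.\tag{2}$$

This is possible by [E80], and it changes neither the gain processes nor the σ-martingale measures. We assume (2) in the next two lemmas. Processes are held constant after $T$.

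We need the following consequence of [DS99, Theorem D]. If $M$ is an $\mathbb R^d$-valued local martingale and the processes $X^n=H^n\cdot M$ are bounded from below by one integrable random variable, then there is $X=H\cdot M$ with

$$X_t\ge\liminf_{s\downarrow t}\,\liminf_{n\to\infty}X^n_s\quad\text{for all }t.\tag{3}$$

We localize this statement as in step 10 of the proof of [S01, Theorem 2.2].

**Lemma 2.2** *Let $X^n=H^n\cdot S$ be supermartingales, with $H^n$ supported by $]\sigma,\tau]$ and $X^n_T\ge-W$ for some $W\in L^1_+$. Then there is a supermartingale $X=H\cdot S$ satisfying (3), with $H$ supported by $]\sigma,\tau]$.*

**Proof** Put $m_t=E[W|\mathcal F_t]$, so that $X^n\ge-m$. Let $\theta_0=\sigma$ and $\theta_j=\inf\{t\ge\sigma:m_t>j\}\wedge\tau$ for $j\ge1$. Almost surely $\theta_j=\tau$ for large $j$.

Passing to forward convex combinations can only increase the right side of (3). By Komlós' theorem and a diagonal argument, we may therefore assume that $X^n_{\theta_j}$ converges a.s. to a finite $\xi_j$ for every $j$.

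Put $\lambda_j=(1+\sup_n|X^n_{\theta_j}|)^{-1}$. On $[\theta_j,\theta_{j+1}]$ the processes $\lambda_j(X^n-X^n_{\theta_j})$ are bounded from below by $-(j+2+m_{\theta_{j+1}})$. Apply the quoted theorem on this interval, in the filtration started at $\theta_j$. Divide the resulting integrand by $\lambda_j$, and paste over $j$.

The resulting integral $X$ satisfies $X_{\theta_{j+1}}-X_{\theta_j}\ge\xi_{j+1}-\xi_j$. Hence $X_{\theta_j}\ge\xi_j$, and (3) follows on each interval. In particular $X\ge-m$, so $X$ is a supermartingale. ∎

For $Y\in L^1_+$ write $Y_t=E[Y|\mathcal F_t]$. Let $\mathcal D(\sigma,\tau)$ be the set of $Y\in L^1_+$ such that $S^\tau-S^\sigma$ is a σ-martingale under the finite measure $Y\cdot P$. We use the following standard facts.

- $\mathcal D(\sigma,\tau)$ is a convex cone containing 1. It is stable under bounded non-negative $\mathcal F_\sigma$-measurable multipliers.
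- Membership of $Y$ depends only on $Y_\tau$.
- $\mathcal D(\sigma,\theta)\cap\mathcal D(\theta,\tau)=\mathcal D(\sigma,\tau)$ for $\sigma\le\theta\le\tau$.
- If $Y\in\mathcal D(\sigma,\tau_j)$ for an increasing sequence $(\tau_j)$ that equals $T$ eventually, $Y\cdot P$-a.e., then $Y\in\mathcal D(\sigma,T)$.

**Lemma 2.3** *Let $g\in L^1(\mathcal F_\tau)$ satisfy $E[Zg]\le0$ for all bounded $\mathcal F_\tau$-measurable $Z\in\mathcal D(\sigma,\tau)$. Then $g\le(H\cdot S)_\tau$ for some $H$ supported by $]\sigma,\tau]$ such that $H\cdot S$ is a supermartingale.*

**Proof** The elements of $L^1(\mathcal F_\tau)$ that are dominated in this way form a convex cone. It is closed by Lemma 2.2, since an $L^1$-convergent sequence has a dominated, a.s. convergent subsequence. The cone contains the non-positive variables and the gains of bounded elementary strategies restricted to $]\sigma,\tau]$. Its polar is therefore contained in $\mathcal D(\sigma,\tau)$. Now apply the bipolar theorem. ∎

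**Theorem 2.4 (super-replication)** *Let $f$ be a random variable that is bounded from above or from below. Assume that $f^-\in L^1(Q^0)$ for some $Q^0\in\mathcal M^e$. Then*

$$\inf\{x\in\mathbb R:\ x+G\ge f\text{ for some }G\in\mathcal G\}=\sup_{Q\in\mathcal M^e}E_Q[f].\tag{4}$$

**Proof** The inequality "≥" follows from Lemma 2.1(iii). For $f$ bounded from below, "≤" is the classical super-replication theorem [DS98, Section 5].

For $f$ bounded from above, we take $P=Q^0$, assume (2), and prove the following statement. It will also be needed for Theorem 2.5.

**(∗)** *Let $\sigma$ be a stopping time, $W\in L^1_+$ and $a\in\mathbb R$. Suppose that $E[YW]\ge aE[Y]$ for all $Y\in\mathcal D(\sigma,T)$. Then for each $\varepsilon>0$ there is $G\in\mathcal G_\sigma$ with $G+W\ge a-\varepsilon$.*

If $f\le k$, then (4) follows from (∗) with $\sigma=0$ and $W=k-f$. Here we use that the supremum in (4) equals the supremum over $\mathcal M^a$, as one sees by mixing with $Q^0$.

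Put $m_t=E[W|\mathcal F_t]$.

**Step 1:** *The amount that can be borrowed against $W$.*

For a stopping time $\theta$, define

$$\mathcal R(\theta)=\{\xi\in L^0(\mathcal F_\theta):\ \xi\le G+W\text{ for some }G\in\mathcal G_\theta\},\qquad \rho(\theta)=\operatorname{ess\,sup}\mathcal R(\theta).$$

The set $\mathcal R(\theta)$ contains $W1_{\{\theta=T\}}$. Lemma 2.1(iii), applied to $1_{\{\xi\ge0\}}G$, shows that all its elements are at most $m_\theta$. Hence

$$0\le\rho(\theta)\le m_\theta,\qquad \rho(\theta)=W\text{ on }\{\theta=T\}.$$

By Lemma 2.1(i), we have $\rho(\theta)=\rho(\theta')$ on $\{\theta=\theta'\}$. Countable pasting gives $\rho(\theta)-\varepsilon\in\mathcal R(\theta)$ for every $\varepsilon>0$. It therefore suffices to prove that $\rho(\sigma)\ge a$.

**Step 2:** *A dual value with a penalty for stopping early.*

Let $\mathcal Z(\theta,\zeta)$ be the set of bounded $\mathcal F_\zeta$-measurable $Z\in\mathcal D(\theta,\zeta)$ with $Z_\theta=1$. Define

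$$\bar\rho(\theta)=\operatorname*{ess\,inf}_{\zeta\ge\theta,\ Z\in\mathcal Z(\theta,\zeta)}E\big[Z\big(\rho(\zeta)+1_{\{\zeta<T\}}\big)\,\big|\,\mathcal F_\theta\big].\tag{5}$$

Pairs $(\zeta,Z)$ can be pasted over sets in $\mathcal F_\theta$. The family in (5) is thus directed downwards, and $\bar\rho(\theta)$ is the $L^1$-limit of a decreasing sequence from it. Taking $\zeta=\theta$, and concatenating densities, we obtain

$$0\le\bar\rho(\theta)\le\rho(\theta)+1_{\{\theta<T\}},\qquad \bar\rho(\theta)\le E[Z\bar\rho(\zeta)|\mathcal F_\theta]\quad\text{for }Z\in\mathcal Z(\theta,\zeta).\tag{6}$$

**Step 3:** *The penalty costs nothing: $\bar\rho(\theta)\le\rho(\theta)$.*

Let $\tau_0=\theta$ and $\tau_n=\inf\{t\ge\theta:m_t>n\}\wedge T$ for $n\ge1$. The variable $g=\bar\rho(\tau_n)-\bar\rho(\tau_{n+1})$ satisfies the hypothesis of Lemma 2.3 on $]\tau_n,\tau_{n+1}]$. To see this, apply (6) to $(Z+\delta)/(Z_{\tau_n}+\delta)$ and let $\delta\downarrow0$.

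Paste the resulting strategies into one strategy $H$, and put $X=-\bar\rho(\theta)+H\cdot S$ on $[\theta,T]$. Then

$$X_{\tau_n}\ge-\rho(\tau_n)-1_{\{\tau_n<T\}},\qquad X_T\ge-W,\qquad X\ge-m-1.\tag{7}$$

The last inequality follows from the supermartingale property on each interval.

The strategy $H$ may need arbitrarily many renegotiations, so we modify it. Fix $L>1$ and put

$$\kappa=1-1/L,\qquad \zeta=\inf\{t\ge\theta:X_t<-L\}\wedge T.$$

Let $\nu$ be the first index with $\tau_\nu\ge\zeta$, and put $\zeta'=\tau_\nu$. Consider

$$H'=\kappa H1_{]\theta,\zeta]}+H1_{]\zeta,\zeta']},\qquad X'=-\kappa\bar\rho(\theta)+H'\cdot S.$$

Both summands of $H'$ satisfy Lemma 2.1(ii). Indeed, $X\ge-L$ on $[\theta,\zeta[$ and $X\ge-\nu-1$ on $[\zeta,\zeta'[$, and $\nu$ is $\mathcal F_\zeta$-measurable.

On $\{\zeta<T\}$ we have $X_\zeta\le-L$, and hence $\kappa X_\zeta\ge X_\zeta+1$. By (7), it follows that $X'_{\zeta'}\ge X_{\zeta'}+1\ge-\rho(\zeta')$ on this set. On $\{\zeta=T\}$ we have $X'_{\zeta'}=\kappa X_T\ge-W=-\rho(\zeta')$.

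Choose $G\in\mathcal G_{\zeta'}$ with $G+W\ge\rho(\zeta')-\varepsilon$. The gain $(H'\cdot S)_T+G$ then shows that $\kappa\bar\rho(\theta)-\varepsilon\in\mathcal R(\theta)$. Let $L\to\infty$ and $\varepsilon\to0$.

**Step 4:** *Construction of a countably additive measure.*

Fix $B\in\mathcal F_\sigma$ and $\varepsilon>0$. Start with $\theta_0=\sigma$ and $Y^0=1_B$. By Steps 2 and 3, we can successively choose $\theta_{j+1}\ge\theta_j$ and $Y^{j+1}=Y^jZ^j$, with $Z^j\in\mathcal Z(\theta_j,\theta_{j+1})$, such that

$$E[Y^{j+1}\rho(\theta_{j+1})]+E[Y^{j+1};\theta_{j+1}<T]\le E[Y^j\rho(\theta_j)]+2^{-j-1}\varepsilon.$$

Since $\rho\ge0$, summation gives $\sum_jE[Y^j;\theta_j<T]<\infty$.

On $\{\theta_j=T\}$ we have $Z^j=1$. Hence $Y^j1_{\{\theta_j=T\}}$ increases to an integrable limit $Y$, and $Y^j\to Y$ in $L^1$. It follows that $Y_{\theta_j}=Y^j\in\mathcal D(\sigma,\theta_j)$. As $Y$ vanishes outside $\bigcup_j\{\theta_j=T\}$, we get $Y\in\mathcal D(\sigma,T)$. Therefore

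$$aP(B)=aE[Y]\le E[YW]\le\liminf_jE[Y^j\rho(\theta_j)]\le E[1_B\,\rho(\sigma)]+\varepsilon.$$

Thus $\rho(\sigma)\ge a$, which proves (∗). ∎

We now turn to optimal investment.

**Theorem 2.5 (optimal investment)** *Let $U$ be a random utility function satisfying (U1)–(U3). Put $x_0=\inf\{x:u(x)>-\infty\}\in[-\infty,0]$.*

(i) *The value functions (1) are finite on $]x_0,\infty[$ and $]0,\infty[$ respectively, and*

$$u(x)=\inf_{y>0}\,[v(y)+xy]\quad(x>x_0),\qquad v(y)=\sup_{x\in\mathbb R}\,[u(x)-xy]\quad(y>0).\tag{8}$$

(ii) *For $x>x_0$ there is a process $\hat X=x+\hat H\cdot S$ with $E[U(\hat X_T)]=u(x)$. It is a supermartingale under every $Q\in\mathcal M^a$ such that $E[V(y\,dQ/dP)]<\infty$ for some $y>0$.*

(iii) *For this process there are $G_n\in\mathcal G$ with $U(x+G_n)\to U(\hat X_T)$ in $L^1(P)$.*

**Proof** Replace $P$ by $Q^0$ and $U$ by $U\,dP/dQ^0$. This preserves the hypotheses and the assertions. We may thus assume (2), and that $V(y)\in L^1$ for all constants $y>0$. Then $U(b)\in L^1$ for $b\ge0$, and $v$ is finite and convex. Write

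$$u^*(x)=\inf_{y>0}[v(y)+xy].$$

For a constant $b\ge1$ and $z,y\ge0$, put

$$\ell(z)=U(b)-U(b-z),\qquad \ell^*(y)=\sup_{z\ge0}\,(yz-\ell(z)).\tag{9}$$

Then

$$V_b(y):=\sup_{x\le b}\,(U(x)-xy)=U(b)-by+\ell^*(y)\le V(y).\tag{10}$$

We use the Musielak–Orlicz space $L^{\ell^*}$ and its dual $L^\ell$, whose properties are collected in Lemma 4.2. The constant $b$ is fixed until Step 6.

**Step 1:** *We have $u\le u^*$.*

Let $G\in\mathcal G$ satisfy $E[U(x+G)]>-\infty$, and let $Y\in\mathcal D(0,T)$ satisfy $E[V(Y)]<\infty$. Then $G^-\in L^\ell$ by (9), and $Y\in L^{\ell^*}$ by (10). Hence $E[YG^-]<\infty$, and Lemma 2.1(iii) gives $E[YG]\le0$. Fenchel's inequality yields $E[U(x+G)]\le E[V(Y)]+xE[Y]$.

For the converse, define for each stopping time $\sigma$

$$\mathcal C_\sigma=\{f\in L^\ell:\ f\le G\text{ for some }G\in\mathcal G_\sigma\},$$

$$\mathcal N_\sigma=\{Y\in L^{\ell^*}:\ E[Yf]\le0\text{ for all }f\in\mathcal C_\sigma\}.$$

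By Lemma 2.1, $\mathcal N_\sigma$ is a convex cone of non-negative variables. It contains 1, is stable under bounded non-negative $\mathcal F_\sigma$-measurable multipliers, and increases with $\sigma$.

**Step 2:** *If $f\in L^\ell$ is bounded from above and $E[Yf]\le0$ for all $Y\in\mathcal N_\sigma$, then $f$ lies in the norm closure of $\mathcal C_\sigma$.*

Let $\mathcal B$ be the set of $f\in L^\ell$ for which there is $W\in L^\ell$, $W\ge|f|$, such that

$$E[Yf]\le0\quad\text{for all }Y\in\mathcal D(\sigma,T)\text{ with }E[YW]<\infty.\tag{11}$$

This is a convex cone. It contains $\mathcal C_\sigma$ by Lemma 2.1(iii).

Let $(f_n)$ be a norm-bounded sequence in $\mathcal B$ converging a.s. to $f$, with corresponding variables $W_n$. By Fatou's lemma, $f\in L^\ell$. Lemma 4.3, applied to $|f_n-f|$, gives forward convex combinations of $(f_n)$ that are dominated by some $W_0\in L^\ell$. By dominated convergence, $f$ satisfies (11) with

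$$W=W_0+\sum_{n\ge1}\frac{2^{-n}W_n}{1+\|W_n\|_\ell}.$$

Hence $\mathcal B$ is weak-star closed, by Lemma 4.2(iii), and so it contains the bipolar of $\mathcal C_\sigma$.

Now let $f$ be in this bipolar, with $f\le k$, and choose $W$ as in (11). For every $Y\in\mathcal D(\sigma,T)$ we have

$$E[Y(k-f+\varepsilon W)]\ge kE[Y].$$

This follows from (11) if $E[YW]<\infty$, and otherwise the left side is infinite. By (∗), $f-\varepsilon W-\varepsilon\in\mathcal C_\sigma$. Let $\varepsilon\downarrow0$.

**Step 3:** *Let $Y\in\mathcal N_\sigma$ and $\tau\ge\sigma$. Suppose that $Y_t+|S_t|\le k$ on $[\sigma,\tau[$ for a constant $k$. Then $Y$ lies in the norm closure of $\mathcal N'=\mathcal N_\tau\cap\mathcal D(\sigma,\tau)$.*

After adding a small constant and normalizing, we may assume that $Y=dQ/dP$ for a probability $Q\sim P$. Let $f\in L^\ell$ satisfy $E[Y'f]\le0$ for all $Y'\in\mathcal N'$. By the Hahn–Banach theorem, it suffices to show that $E_Q[f]\le0$. Replacing $f$ by $f\wedge n$, we may assume that $f$ is bounded from above.

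*(a) Hedging up to $\tau$.* Put

$$g=\operatorname{ess\,sup}\{E[Y'f|\mathcal F_\tau]:\ Y'\in\mathcal N_\tau,\ Y'_\tau=1\}.$$

The family is directed upwards. The variable $g$ is bounded from above and satisfies $g\ge E[f|\mathcal F_\tau]$, so $g\in L^1$. Using $(Y'+\delta)/(Y'_\tau+\delta)$ and letting $\delta\downarrow0$, we get

$$E[Y'f|\mathcal F_\tau]\le Y'_\tau\,g\quad\text{for all }Y'\in\mathcal N_\tau.\tag{12}$$

Let $Z\in\mathcal D(\sigma,\tau)$ be bounded and $\mathcal F_\tau$-measurable. Then $ZY'\in\mathcal N'$ for every $Y'$ occurring in the definition of $g$, and so $E[Zg]\le0$. Lemma 2.3 gives a $P$-supermartingale $X=H\cdot S$, with $H$ supported by $]\sigma,\tau]$ and $X_\tau\ge g$.

*(b) Hedging after $\tau$.* By (12), Step 2 applies at time $\tau$ to each variable $1_{\{i\le|g|<i+1\}}(f-g)$. Choose summable errors and paste over $i$. For every $\varepsilon>0$ this gives $G\in\mathcal G_\tau$ and $e\in L^\ell_+$ with

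$$G\ge f-g-e,\qquad\|e\|_\ell\le\varepsilon.\tag{13}$$

*(c) A local inequality.* Put

$$\eta=(g-E_Q[f|\mathcal F_\tau])1_{\{\tau>\sigma\}},\qquad X'=X-\eta1_{[\tau,T]}.$$

By (12), $\eta$ is non-negative and $Q$-integrable, and $X'_\tau\ge E_Q[f|\mathcal F_\tau]$.

Let $\Gamma$ be a predictable set on which $|X_-|$ is bounded, and suppose that $1_\Gamma\cdot X$ is bounded on $[0,\tau[$. We claim that

$$E_Q[(1_\Gamma\cdot X')_T]\le0.\tag{14}$$

Put $\xi=(1_\Gamma\cdot X)_T$ and $B=\{\tau>\sigma,\ (\omega,\tau)\in\Gamma\}\in\mathcal F_\tau$. Then $\xi\in\mathcal G_\sigma$ by Lemma 2.1(ii). Moreover $\xi\ge1_Bg-C$ for a constant $C$. By (13), the gain $\xi+1_BG\in\mathcal G_\sigma$ dominates

$$\psi=\xi+1_B(f-g)-e\ \ge\ -C-f^--e.$$

Thus $\psi\wedge j\in\mathcal C_\sigma$ for all $j$, and so $E_Q[\psi]\le0$. This means that $E_Q[\xi-1_B\eta]\le E_Q[e]$. Letting $\varepsilon\downarrow0$ proves (14).

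*(d) Passing to the whole interval.* Let $\theta=\theta_n=\inf\{t:|X_t|>n\}\wedge\tau$. We have $X_\theta^-\le E[g^-|\mathcal F_\theta]$, and $Y_\theta\le k$ on $\{\theta<\tau\}$. Therefore

$$E_Q[X_\theta^-;\theta<\tau]\le k\,E[g^-;\theta<\tau].\tag{15}$$

In particular $(X'_\theta)^-\in L^1(Q)$. For $j\in\mathbb N$, the process

$$X''=(X')^\theta-(\Delta X'_\theta-j)^+1_{[\theta,T]}$$

thus satisfies $\sup_t|X''_t|\in L^1(Q)$. Let $X''=M+A$ be its canonical decomposition under $Q$. We show that $A$ is non-increasing, by an argument in the spirit of [FK97].

Choose a predictable set $\Gamma^+$ such that $1_{\Gamma^+}\cdot A$ is the increasing part of $A$. Put $\Gamma_i=\Gamma^+\cap\{|H|\le i\}\cap[0,\theta]$. The jumps of $1_{\Gamma_i}\cdot X$ before $\tau$ are bounded by $2ki$. Hence there are stopping times $\zeta$, increasing stationarily to $T$, such that $\Gamma=\Gamma_i\cap[0,\zeta]$ satisfies the conditions of (c) and $1_\Gamma\cdot M$ is a $Q$-martingale. By (14),

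$$0\le E_Q[(1_\Gamma\cdot A)_T]=E_Q[(1_\Gamma\cdot X'')_T]\le E_Q[(1_\Gamma\cdot X')_T]\le0.$$

So the increasing part of $A$ vanishes, and $E_Q[X''_T]\le0$. Letting $j\to\infty$ gives $E_Q[X'_\theta]\le0$. Together with (15), this yields

$$E_Q[f;\theta_n=\tau]\le E_Q[X'_\tau;\theta_n=\tau]\le k\,E[g^-;\theta_n<\tau].$$

Almost surely $\theta_n=\tau$ for large $n$. Hence $E_Q[f]\le0$.

**Step 4:** *Every $Y\in\mathcal N_0$ is a norm limit of elements of $\mathcal D(0,T)\cap L^{\ell^*}$.*

First we show that the approximations $Y^n\to Y$ of Step 3 can be chosen with $Y^n_\sigma=Y_\sigma$. Put $B=\{\tau>\sigma\}$ and $\lambda_n=1\wedge(Y_\sigma/Y^n_\sigma)$, with $\lambda_n=1$ where $Y^n_\sigma=0$. The variable

$$1_B\big(\lambda_nY^n+(Y_\sigma-Y^n_\sigma)^+\big)+1_{B^c}Y$$

lies in $\mathcal N'$ and has conditional expectation $Y_\sigma$. The terms $(1-\lambda_n)Y$ and $1_B(Y_\sigma-Y^n_\sigma)^+$ tend to zero in probability and are dominated by $Y$ and $k$ respectively. By order continuity of the norm, the modified sequence still converges to $Y$.

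Now fix $\varepsilon>0$, and start with $Y^0=Y$ and $\tau_0=0$. Given $Y^j\in\mathcal N_{\tau_j}\cap\mathcal D(0,\tau_j)$, put

$$\tau_{j+1}=\inf\{t\ge\tau_j:\ Y^j_t+|S_t|>k\}\wedge T,$$

with $k$ so large that $P(\tau_{j+1}<T)\le2^{-j}$. Choose $Y^{j+1}\in\mathcal N_{\tau_{j+1}}\cap\mathcal D(\tau_j,\tau_{j+1})$ with

$$Y^{j+1}_{\tau_j}=Y^j_{\tau_j},\qquad\|Y^{j+1}-Y^j\|_{\ell^*}\le2^{-j-1}\varepsilon.$$

Then $Y^{j+1}\in\mathcal D(0,\tau_{j+1})$, so the construction continues. The limit $Y^\infty$ is within $\varepsilon$ of $Y$ and satisfies $Y^\infty_{\tau_j}=Y^j_{\tau_j}$ for all $j$. Since $\tau_j=T$ eventually, we have $Y^\infty\in\mathcal D(0,T)$.

**Step 5:** *For $x<b$ and $x<x'$,*

$$u(x')\ge\inf_{Y\in\mathcal D(0,T)}E[V_b(Y)+xY].\tag{16}$$

Put $z=b-x$. By (10), the right side of (16) equals $E[U(b)]-s$, where

$$s=\sup_{Y\in\mathcal D(0,T)}E[zY-\ell^*(Y)]\ge0.$$

We may assume that $s<\infty$. By Step 4 and Lemma 4.2(ii), we have $E[zY-\ell^*(Y)]\le s$ for all $Y\in\mathcal N_0$.

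Fix $a>s$. The convex set $\mathcal L=\{W\in L^\ell_+:E[\ell(W)]\le a\}$ is weak-star compact, by Fatou's lemma and Lemma 4.2(iii). We claim that $z-\mathcal L$ meets the bipolar of $\mathcal C_0$.

Otherwise, strict separation gives $Y\in\mathcal N_0$ with $\sup_{W\in\mathcal L}E[YW]<zE[Y]$. Since $W=0$ satisfies the constraint strictly, there is a Lagrange multiplier $\lambda\ge0$ with

$$\lambda a+\sup\{E[YW-\lambda\ell(W)]:\ W\ge0,\ E[\ell(W)]<\infty\}<zE[Y].$$

The inequality persists if $\lambda$ is slightly increased, so we may take $\lambda>0$. By pointwise maximization, the supremum equals $\lambda E[\ell^*(Y/\lambda)]$. Thus $E[zY/\lambda-\ell^*(Y/\lambda)]>a>s$, a contradiction.

Choose $W\in\mathcal L$ with $z-W$ in the bipolar, and let $0<\delta<1$ satisfy $x+\delta z\le x'$. By Step 2 there are $G\in\mathcal G$ and $e\ge0$ with $G\ge z-W-e$ and $E[\ell(e/\delta)]\le1$. Then

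$$x'+(1-\delta)G\ge b-(1-\delta)W-\delta(e/\delta).$$

Convexity of $\ell$ gives $u(x')\ge E[U(b)]-a-\delta$. Let $\delta\downarrow0$ and $a\downarrow s$.

**Step 6:** *Proof of (i).*

Fix $x<x'$ and $0<\delta<1$. Put $R_b=\int_b^\infty(U'(t)-\delta)^+\,dt$. Then $V(y)\le V_b(y)+R_b$ for $y\ge\delta$. The corresponding integral from 0 is at most $V(\delta)-U(0)$, so $E[R_b]\to0$ as $b\to\infty$.

For $Y\in\mathcal D(0,T)$, the variable $(1-\delta)Y+\delta$ is a positive multiple of the density of an element of $\mathcal M^e$. Convexity of $V_b$ and (16) give, for $b>x$,

$$u^*(x)\le(1-\delta)u(x')+\delta\,(E[V(1)]+x)+E[R_b].$$

Let $b\to\infty$ and then $\delta\to0$. With Step 1, we obtain

$$u(x)\le u^*(x)\le u(x')\quad\text{for all }x<x'.$$

The concave function $u$ is finite, and hence continuous, on $]x_0,\infty[$. This proves the first formula in (8). The second follows by biconjugation, since $v$ is finite and convex on $]0,\infty[$.

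**Step 7:** *Proof of (ii) and (iii).*

The compactness argument follows [R18]. Take $b=1$ and $x>x_0$. Let $X^n=x+H^n\cdot S$ be a maximizing sequence of well-founded wealth processes with finite expected utility. Put $F_n=X^n_T$.

By Step 1, $E[F_n]\le x$. Fenchel's inequality at $y=1$ and $y=2$ gives

$$U(F_n)\le|V(1)|+|V(2)|+F_n-F_n^-,$$

so $(F_n)$ is bounded in $L^1$. Since $U(F_n)^+\le|V(\delta)|+\delta F_n^+$ for every $\delta>0$, the sequence $(U(F_n)^+)$ is uniformly integrable. Consequently $E[U(F_n)^-]$ is bounded, and $(F_n^-)$ is bounded in $L^\ell$.

Forward convex combinations remain well-founded and maximizing. By Komlós' theorem we may assume that $F_n\to F$ a.s. By Lemma 4.3, applied to $|F_n^--F^-|$, we may also assume that $F_n\ge-W$ for one $W\in L^\ell_+$. Lemma 2.2 now gives $\hat X=x+\hat H\cdot S$ satisfying (3). In particular $\hat X_T\ge F$.

Let $Q$ be as in (ii). Then $W\in L^1(Q)$, and Lemma 2.1(iii) gives $X^n_t\ge-E_Q[W|\mathcal F_t]$. By (3), the same bound holds for $\hat X$. Hence $\hat X$ is a $Q$-supermartingale. Fatou's lemma and Fenchel's inequality now yield

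$$u(x)\le E[U(F)]\le E[U(\hat X_T)]\le u^*(x)=u(x).$$

This proves (ii), and shows that $U(F)=U(\hat X_T)$ a.s. Finally, $(U(F_n)-U(F))^+\to0$ in $L^1$, by upper semicontinuity and uniform integrability. Since the expectations converge, (iii) follows. ∎

**Remark 2.6** Let $U:\mathbb R\to\mathbb R$ have reasonable asymptotic elasticity in the sense of [S01], and let $E[V(dQ^0/dP)]<\infty$ for some $Q^0\in\mathcal M^e$. By Proposition 4.1 and [S01, Corollary 4.2], Theorem 2.5 applies with $x_0=-\infty$. Part (iii) is then the approximation required in [S01, Definition 1.3], with renegotiable credit lines in place of fixed ones.

**Remark 2.7** We do not assert that $\hat H$ is itself well-founded. Nor need the dual infimum be attained. For example, take exponential utility and a single return with non-zero mean and polynomial tails on both sides. The agent does not trade, so by (8) the infimum of the relative entropy over $\mathcal M^e$ is zero, although $P\notin\mathcal M^e$.

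## 3 Examples

We first show that Definition 1.2 cannot be replaced by an essentially simpler one.

Let $\Sigma$ be the set of finite sequences of positive integers. Write $|s|$ for the length of $s$, and $sn$ for its extension by $n$. A *tree* is a non-empty set $\mathbb T\subseteq\Sigma$ that is closed under initial segments. It is *well-founded* if it has no infinite branch. The trees form a Polish space $\mathrm{Tr}$.

Recall that a subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product with another Polish space. We use the classical fact that the set of well-founded trees is not analytic [K95, Theorem 27.1].

A *flow* is a function $\mu\ge0$ on $\Sigma$ with $\mu(\emptyset)=1$ and $\mu(s)=\sum_n\mu(sn)$. Flows correspond to probability laws of infinite sequences. Put

$$\partial\mathbb T=\{sn:\ s\in\mathbb T,\ sn\notin\mathbb T\}.$$

Then $\mu(\partial\mathbb T)=\sum_{s\in\partial\mathbb T}\mu(s)$ is the probability that the sequence leaves $\mathbb T$. If $\mathbb T$ is well-founded, this equals 1 for every flow. Otherwise, strictly positive flows can make it arbitrarily small.

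Take $\Omega=\Sigma$ and

$$w(s)=2^{s_1+\dots+s_{|s|}},\qquad P(\{s\})=\tfrac23\,w(s)^{-2}.$$

Fix dates $0<t_1<t_2<\dots<T$. Suppose that just before $t_{k+1}$ the state $\omega$ is known to extend $s$, where $|s|=k$. At $t_{k+1}$ one learns either that $\omega=s$, or that $\omega$ extends $sn$ for a specified $n$. In the first case $S$ jumps by $1$ and then stays constant. In the second case it jumps by $1-2^n$. The price is constant between these dates, so each path has finitely many jumps.

**Lemma 3.1** *In this market, $\mathcal M^e$ is in bijection with the strictly positive flows. If $Q$ corresponds to $\mu$, then*

$$\tfrac12\mu(s)\le w(s)Q(\{s\})\le\mu(s),\qquad H(Q|P):=E_Q\Big[\log\frac{dQ}{dP}\Big]\le\log24.$$

**Proof** Let $q(s)$ be the $Q$-probability that $\omega$ extends $s$. The price is a σ-martingale exactly when each jump has conditional mean zero, that is, when

$$Q(\{s\})=\sum_n(2^n-1)\,q(sn).$$

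This is equivalent to $q(s)=\sum_n2^nq(sn)$, which says that $\mu=wq$ is a flow. Conversely, every flow defines a probability on $\Omega$, because $\sum_{|s|=k}\mu(s)/w(s)\le2^{-k}\to0$.

The identity $w(s)Q(\{s\})=\sum_n(1-2^{-n})\mu(sn)$ gives the first estimate. It implies

$$E_Q[\log w]\le\sum_{k\ge1}k2^{-k}\log2=2\log2.$$

Hence $H(Q|P)\le\log\frac32+2E_Q[\log w]\le\log24$. ∎

For a tree $\mathbb T$, define the endowment $\mathcal E_{\mathbb T}=8w1_{\partial\mathbb T}$. Put

$$f_{\mathbb T}=-\mathcal E_{\mathbb T},\qquad U_{\mathbb T}(x)=-e^{-(x+\mathcal E_{\mathbb T})}.$$

By Lemma 3.1,

$$4\mu(\partial\mathbb T)\le E_Q[\mathcal E_{\mathbb T}]\le8\mu(\partial\mathbb T).\tag{17}$$

Together with Proposition 4.1(iii), this shows that Theorems 2.4 and 2.5 apply for every $\mathbb T$. Up to a constant factor, $U_{\mathbb T}$ also describes an exponential investor who has no endowment and holds beliefs proportional to $e^{-\mathcal E_{\mathbb T}}\cdot P$.

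**Proposition 3.2** *In this market the following hold.*

(i) *Let $\mathcal K\subseteq\mathrm{Tr}\times\mathbb R^\Omega$ be analytic, and replace $\mathcal G$ by the section $\mathcal K_{\mathbb T}$. Then (4) fails for some $f_{\mathbb T}$, and the identity $u(0)=\inf_{y>0}v(y)$ fails for some $U_{\mathbb T}$.*

(ii) *For every countable ordinal $\gamma$, both failures occur if only strategies of rank at most $\gamma$ are allowed.*

**Proof** (i) The dual values of the two problems are

$$-\inf_{Q\in\mathcal M^e}E_Q[\mathcal E_{\mathbb T}]\qquad\text{and}\qquad-\exp\Big(-\inf_{Q\in\mathcal M^e}\big(H(Q|P)+E_Q[\mathcal E_{\mathbb T}]\big)\Big).$$

If $\mathbb T$ is well-founded, (17) shows that the first is at most $-4$ and the second is at least $-e^{-4}$. Otherwise the first is 0 and the second is at most $-1/24$. Note that $e^{-4}<1/30<1/24$.

Suppose that one of the dualities held for all $\mathbb T$. Then the corresponding one of the sets

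$$\{\mathbb T:\ G+\mathcal E_{\mathbb T}\ge2\text{ for some }G\in\mathcal K_{\mathbb T}\},$$

$$\{\mathbb T:\ E[e^{-G-\mathcal E_{\mathbb T}}]<1/30\text{ for some }G\in\mathcal K_{\mathbb T}\}$$

would be the set of well-founded trees. Both sets are analytic, which is a contradiction.

(ii) Sampling a renegotiable credit line at the dates $t_k$, and freezing it after the last jump, gives another one. So a strategy of rank at most $\gamma$, together with its agreement, is described by countably many real holdings, integer credit lines and ordinals $\le\gamma$. These are subject to countably many Borel conditions. The terminal gains therefore form an analytic subset of $\mathbb R^\Omega$, and (i) applies. ∎

**Remark 3.3** Part (i) allows the admissible class to depend on the claim and on the investor. Requiring the maximal loss to lie in the Orlicz space of the utility function defines an analytic class. So does requiring approximation, in $L^1$-distance of utilities, by a sequence from an analytic class. This remains true if such approximation is iterated a fixed countable number of times. Definitions of these kinds therefore cannot give (8) for all semimartingales.

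The introduction of [S01] discusses true martingale measures as the ideal dual domain. The same idea shows how complicated their existence is when prices may become negative.

**Proposition 3.4** *In a Brownian filtration there are continuous real-valued local martingales $S^{\mathbb T}$ with the following properties. The map $\mathbb T\mapsto S^{\mathbb T}$ is continuous for uniform convergence in probability. The process $S^{\mathbb T}$ admits an equivalent true martingale measure if and only if $\mathbb T$ has an infinite branch.*

*Consequently, among continuous local martingales, the set of those without such a measure is not analytic.*

In particular, the absence of a true martingale measure cannot be characterized by the existence of a sequence of gains having some Borel property jointly with the price process.

**Proof** Let $\beta$ be the Brownian motion and let $T=3$. The *coin* on an interval $[t,t']$ is the continuous martingale generated by $\operatorname{sign}(\beta_{t'}-\beta_t)$. The price starts at zero and has three phases.

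On $[0,1]$, it follows successive coins on disjoint intervals, the $k$-th scaled by $2^{-k}$, until the first head. Let $J$ be the number of coins used.

On $[1,2]$, it does the same, but pauses after each tail. During the pause a positive integer is read off from the increment of $\beta$, according to a fixed law of full support. Let $\mathbf s\in\Sigma$ be the sequence obtained before the first head.

On $[2,3]$, the price follows one coin, scaled by

$$\Xi=2^{J+|\mathbf s|}\,1_{\partial\mathbb T}(\mathbf s).$$

The process $S^{\mathbb T}$ is a continuous local martingale, and it depends continuously on $\mathbb T$.

Under any equivalent local martingale measure $Q$, each coin that is used is conditionally fair. Hence there are flows $\mu_j$ such that

$$Q(J=j,\ \mathbf s=s)=2^{-j-|s|-1}\mu_j(s).$$

It follows that $E_Q[\Xi]=\frac12\sum_j\mu_j(\partial\mathbb T)$. If $\mathbb T$ is well-founded, then $|S^{\mathbb T}_3-S^{\mathbb T}_2|=\Xi$ is not $Q$-integrable, so there is no equivalent true martingale measure.

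If $\mathbb T$ has an infinite branch, choose strictly positive flows with $\mu_j(\partial\mathbb T)\le2^{-j}$. Let $\mu^0$ be the flow belonging to $P$, and define

$$dQ/dP=\mu_J(\mathbf s)/\mu^0(\mathbf s).$$

This variable is strictly positive and has mean one. Its density process moves only during the pauses, when the price is constant. Thus $S^{\mathbb T}$ is a $Q$-local martingale. It is dominated by $2+\Xi\in L^1(Q)$, so it is a true martingale. ∎

For locally bounded prices, [S01] needs only $u(x)<U(\infty)$ in place of (U3). Our last example shows that this weaker hypothesis does not suffice in general, whatever strategies are admitted.

**Lemma 3.5** *For $U(x)=-e^{-x}$ there is a two-dimensional market with $\mathcal M^e\ne\emptyset$ in which every strategy satisfies $E[U(x+(H\cdot S)_T)]\le-e^{-x}/4$, while every $Q\in\mathcal M^a$ has infinite relative entropy.*

**Proof** Nothing happens before time 1. At time 1 the price jumps by

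- $(0,1)$ with probability $1/4$;
- $(1,-n^2)$ with probability $2^{-n-2}$, for $n\ge1$;
- $(-1,0)$ with probability $1/2$.

In the last case, the first asset continues as the complete continuous market of [S01, Lemma 3.8]. In that market the maximal expected utility is $U(\infty)$, so by weak duality no local martingale measure has finite entropy. In the other cases prices stay constant. Clearly $\mathcal M^e\neq\emptyset$.

Any $Q\in\mathcal M^a$ charges the last case. Otherwise the first coordinate would force the jump to be $(0,1)$ almost surely, which is impossible. Hence $Q$ has infinite entropy.

If the holding in the second asset at time 1 is positive, the expected utility is $-\infty$. If it is not positive, terminal wealth is at most $x$ with probability at least $1/4$. ∎

## 4 The elasticity condition at −∞

We first check (U1)–(U3) in the main applications. Recall from [S01] that

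$$AE_{-\infty}(U_0)=\liminf_{x\to-\infty}\frac{xU_0'(x)}{U_0(x)}.$$

**Proposition 4.1** *Let $U(x)=U_0(x+\mathcal E)$, where $U_0$ is a deterministic utility function with conjugate $V_0$. Suppose that some $Q^0\in\mathcal M^e$ satisfies $\mathcal E\in L^1(Q^0)$ and $V_0(y\,dQ^0/dP)\in L^1(P)$ for all $y>0$. Then (U1)–(U3) hold in each of the following cases.*

(i) *$U_0$ is finite, differentiable and strictly increasing on $\mathbb R$, $AE_{-\infty}(U_0)>1$, and $\mathcal E\ge0$.*

(ii) *$U_0$ is finite on $]0,\infty[$ and equals $-\infty$ on $]-\infty,0[$, and $\mathcal E\ge\delta$ for a constant $\delta>0$.*

(iii) *$U_0(x)=-e^{-x}$ and $E[e^{-\mathcal E}]<\infty$.*

In none of these cases need $\mathcal E$ be super-replicable.

**Proof** Since $V(y)=V_0(y)+y\mathcal E$, condition (U3) holds. We have $U(0)\le V(dQ^0/dP)$, and in each case $U(0)$ has an integrable lower bound. This gives (U1).

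(i) There are $q>1$ and $x_1<0$, with $U_0(x_1)<0$, such that $|U_0(x)|/|x|^q$ increases with $|x|$ for $x\le x_1$. Choose $K$ with $K^{q-1}\ge2$. Distinguishing the cases $x/K\le x_1$ and $x/K>x_1$, we see that $U_0$ satisfies (U2) with $h_0=|U_0(x_1)|+|U_0(0)|$.

For $x\le0$, put $x^*=(x+\mathcal E)\wedge0$. Then

$$U(x/K)\ge U_0(x^*/K),\qquad U_0(x^*)\ge U(x)-\big(U_0(\mathcal E)-U_0(0)\big).$$

So $U$ satisfies (U2) with $h=h_0+U_0(\mathcal E)-U_0(0)$.

(ii) Take $K=2$. If $x<-\mathcal E$, then $U(x)=-\infty$ and there is nothing to prove. Otherwise $U(x/2)\ge U_0(\delta/2)$, so $h=|U_0(\delta/2)|+|U(0)|$ works.

(iii) Multiply the inequality for $U_0$ by $e^{-\mathcal E}$. ∎

For the rest of this section we work in the setting of the proof of Theorem 2.5. Thus (U1) and (U2) hold, $V(y)\in L^1$ for all $y>0$, and $\ell,\ell^*$ are given by (9) with $b\ge1$. Define

$$\|f\|_\ell=\inf\{\lambda>0:\ E[\ell(|f|/\lambda)]\le1\},\qquad L^\ell=\{f:\|f\|_\ell<\infty\},$$

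and define $L^{\ell^*}$ in the same way.

**Lemma 4.2**

(i) *There is $h_1\in L^1_+$ such that, for $z,y\ge0$ and $j\in\mathbb N$,*

$$\ell(z/K^j)\le(2K)^{-j}\ell(z)+2h_1,\qquad\ell^*(2y)\le2K\ell^*(y)+2Kh_1.$$

(ii) *Both Banach spaces lie between $L^\infty$ and $L^1$, with continuous inclusions. The map $Y\mapsto E[\ell^*(|Y|)]$ is finite and continuous on $L^{\ell^*}$. The norm of $L^{\ell^*}$ is order continuous, and its dual space is $L^\ell$.*

(iii) *A convex subset of $L^\ell$ is weak-star closed if it contains the limit of each of its norm-bounded, a.s. convergent sequences.*

**Proof** (i) Put $x=(b-z)\wedge0$. Since $b-z/K\ge x/K$, condition (U2) gives

$$\ell(z/K)\le\ell(z)/(2K)+h_1,\qquad h_1=h+|U(0)|+|U(b)|.$$

Iteration gives the first estimate, and conjugation gives the second.

(ii) The variable $\ell(1)$ is integrable, and so is $\ell^*(y)$ for each constant $y$, by (10). The inequalities $z\le\ell(z)+\ell^*(1)$ and $y\le\ell^*(y)+\ell(1)$ now give the inclusions.

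By (i), the convex map $Y\mapsto E[\ell^*(|Y|)]$ is finite on all of $L^{\ell^*}$. It is bounded on the unit ball, hence continuous. Dominated convergence gives order continuity of the norm. The identification of the dual is then the standard duality theorem for Musielak–Orlicz spaces [DHHR11, Section 2.7].

(iii) By the Krein–Šmulian theorem, it suffices to consider the intersection of the set with a ball. A point in the weak-star closure of this intersection lies in its weak $L^1$-closure, and hence in its $L^1$-norm closure. It is therefore the a.s. limit of a sequence from the intersection. ∎

The last lemma is a state-dependent version of the Komlós-type theorem of Delbaen and Owari [DO19, Theorem 3.6]. Its proof adapts their argument.

**Lemma 4.3** *Let $R_n\ge0$ be bounded in $L^\ell$, with $R_n\to0$ a.s. Then there are forward convex combinations of $(R_n)$ whose supremum lies in $L^\ell$.*

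**Proof** After scaling, we may assume that $E[\ell(R_n)]\le1$. Put $A_n=\{R_n>1\}$ and $A_n'=\bigcup_{k>n}A_k$. Passing to a subsequence, we may assume that $E[\ell(R_n);A_n']\le2^{-n}$.

The variable $W_1=\sup_nR_n1_{A_n'}$ then satisfies $E[\ell(W_1)]\le1$. The sets $B_n=A_n\setminus A_n'$ are disjoint, and

$$R_n\le1+W_1+R_n1_{B_n}.$$

Split the indices into consecutive blocks $I_j$ of length $\lceil K^j\rceil$, and put

$$W_2=\sum_{j\ge1}K^{-j}\sum_{n\in I_j}R_n1_{B_n}.$$

By disjointness and Lemma 4.2(i),

$$E[\ell(W_2)]\le\sum_{j\ge1}2K^j(2K)^{-j}+2E[h_1]<\infty.$$

The averages of $R_n$ over the blocks $I_j$ are all bounded by $1+W_1+W_2\in L^\ell$. ∎
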